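# Sample Size and Heavy Tails in the SDE Models of Least-Squares SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares stochastic gradient descent (SGD) has two natural diffusion models, one for the training loss and one for the population loss. With noisy labels, both have heavy-tailed invariant measures. We ask how many samples are needed for the two tails to agree. For arbitrary data and step size $\gamma$, we first show that the tail exponent is $2/(\gamma\kappa)+O(1)$, with an explicit constant $\kappa$. For $n$ standard Gaussian inputs in dimension $d$ and $\gamma d\to g\in(0,2)$, we then compute the leading order of the training exponent in every regime with $\lim n/d>1$. It stays bounded when $n\asymp d$, although the online exponent is of order $d$. The two exponents become equivalent at the sharp threshold
$$n_c=\frac1{\gamma^2}-\frac{d^2}4 .$$
On this scale, extreme values of the stationary iterate have a macroscopic overlap with exactly one training input below the threshold, and with none above it.

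## 1. Introduction

A standard way to study SGD is to replace it by a stochastic differential equation (SDE) with the same drift and noise covariance [1]. Schertzer and Pillaud-Vivien [2] carry this out for least squares, treating the training and online problems side by side. They find parallel convergence theories, governed by the existence of an interpolator and not by the sample size.

They also prove that, for $n\ge 2d$, the invariant measure of the training SDE has an infinite moment. They expect the same of the online SDE, and they ask for the exponent at which moments explode. Their comparison suggests a further question:

*How large must the training set be for the training SDE to have the same tails as the online SDE?*

**Purpose and contributions.** We prove four results.

- Theorem 1 gives two-sided bounds on the tail exponent for arbitrary data. Their gap does not depend on the step size.
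- Theorem 2 treats Gaussian inputs with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The two exponents are comparable exactly when $n\gtrsim\max_j j^2\lambda_j/\lambda_1$.
- Theorem 3, the main result, gives exact asymptotics for isotropic inputs, including the phase transition at $n_c$.
- Theorem 4 shows that the transition is a localization of the extreme values on a single training input.

**Further related work.** Power laws for random affine recursions go back to Kesten [3] and were brought to online SGD in [4, 5]. Two later works are closest to ours. Pavasovic, Durmus and Şimşekli [6] compare discrete offline and online SGD in Wasserstein distance. This gives approximate power laws with an additive error, which does not determine an exponent. Jiao and Keller-Ressel [7] bound the exponent of *homogenized* SGD, in which each squared residual is replaced by the average one. Their bounds depend only on the spectrum of the design. In the setting of Theorem 3 they are of order $d$ for every $n$, so homogenization removes the effect studied here.

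We borrow several ideas. Homogeneous test functions are classical in stochastic stability [8], and the lower bound of Theorem 1 uses the same Lyapunov argument as [7]. The role of $d^2$ in uniform estimation of fourth moments, and the separation of large from small coordinates, come from [9, 10]. Scalar stochastic Volterra equations describe a typical residual on bounded time intervals in the mean-field theories [11, 12]. Those results let $d\to\infty$ first, whereas a tail exponent requires infinite time and arbitrarily rare events at fixed $d$.

**Organisation of the paper.** Section 2 introduces the models. Section 3 treats arbitrary data and the online Gaussian model. Section 4 treats random training sets. All proofs are in the Appendix.

## 2. Set-up: the SDE models and their tails

### 2.1 The population and empirical SDEs

Let $(X,Y)\sim\rho$ take values in $\mathbb R^d\times\mathbb R$ and have finite fourth moments. Assume that $\Sigma=\mathbb E_\rho[XX^\top]$ is invertible. Let $\theta_*$ be the least-squares minimizer, and put $\varepsilon=\langle\theta_*,X\rangle-Y$ and $\eta=\theta-\theta_*$.

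The centered stochastic gradient is $(XX^\top-\Sigma)\eta+\varepsilon X$. The SDE of [2] has drift $-\Sigma\eta$, and its diffusion matrix is $\gamma$ times the covariance of this vector. Expand the entries of $(XX^\top-\Sigma,\varepsilon X)$ in an orthonormal basis of their span in $L^2(\rho)$. This gives an SDE with the same generator $\mathcal L$, hence the same law:
$$d\eta_t=-\Sigma\eta_t\,dt+\sqrt\gamma\sum_k(H_k\eta_t+b_k)\,dB^k_t,\qquad H_k=H_k^\top. \tag{1}$$
The sum is finite. When $\rho$ is the empirical measure of $(x_i,y_i)_{i\le n}$, we write $\hat\Sigma$ for $\Sigma$, and the training SDE of [2] is exactly
$$d\eta_t=-\hat\Sigma\eta_t\,dt+\sqrt{\gamma/n}\sum_{i=1}^n\big((x_ix_i^\top-\hat\Sigma)\eta_t+\varepsilon_ix_i\big)\,dB^i_t. \tag{2}$$

Define
$$D(u)=\operatorname{Cov}_\rho\big(\langle X,u\rangle X\big),\qquad V(u)=u^\top D(u)u=\operatorname{Var}_\rho\big(\langle X,u\rangle^2\big),$$
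$$K=\max_{|u|=1}\frac{\operatorname{tr}D(u)}{u^\top\Sigma u},\qquad \kappa=\max_{|u|=1}\frac{V(u)}{u^\top\Sigma u}.$$
Then $\kappa\le K\le\operatorname{ess\,sup}|X|^2$. We work under the assumption
$$\gamma K<2\quad\text{and}\quad\mathbb E_\rho[\varepsilon^2XX^\top]\succ0. \tag{H}$$

### 2.2 Tail exponent and extreme directions

Under (H), equation (1) has a unique invariant law (Lemma A.1). Let $\eta_\infty$ have this law. The **tail exponent** is
$$\alpha=\sup\{p:\mathbb E|\eta_\infty|^p<\infty\}.$$
If $\alpha<\infty$, an **extreme direction law** is any weak limit point $\nu$, as $p\uparrow\alpha$, of the following probability measures on the sphere:
$$\nu_p(E)=\frac{\mathbb E\big[|\eta_\infty|^p\,\mathbf 1_E(\eta_\infty/|\eta_\infty|)\big]}{\mathbb E|\eta_\infty|^p}.$$
If the law of $\eta_\infty/|\eta_\infty|$ given $|\eta_\infty|>R$ converges as $R\to\infty$, then $\nu$ is its limit.

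**Remark (Diffusion and algorithm).** Our results concern the SDEs. If $\gamma\max_i|x_i|^2<2$, every step of discrete training SGD is non-expansive. The recursion then contracts in every $L^p$, and its invariant law has all moments. The exponents below therefore also mark the order at which the training SDE stops describing the stationary moments of the algorithm even qualitatively.

## 3. The tail exponent for arbitrary data

If $\kappa=0$, then $XX^\top=\Sigma$ almost surely, which forces $d=1$. We exclude this case.

**Theorem 1.** *Under (H),*
$$\frac2{\gamma\kappa}+2-\frac K\kappa\ \le\ \alpha\ \le\ \frac2{\gamma\kappa}+1 .$$
*In particular, if $\gamma K\le1$, then $1\le\gamma\kappa\alpha\le3$.*

The bounds coincide in dimension one. In general they determine the exponent asked for in [2] up to an additive constant. They also show that, under (H), heavy tails do not require $n\ge2d$.

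From now on $X\sim\mathcal N(0,\Sigma)$, and $Y$ is a linear function of $X$ plus independent non-degenerate Gaussian noise. We write $\alpha_\infty$ for the online exponent and $\alpha_n$ for the exponent of (2) built from $n>d$ independent samples. Almost surely all the $\varepsilon_i$ are nonzero, so the second part of (H) holds.

**Example (Online Gaussian model).** Here $D(u)=\Sigma uu^\top\Sigma+(u^\top\Sigma u)\Sigma$. Thus $\kappa=2\lambda_1$ and $K=\operatorname{tr}\Sigma+\lambda_1$, and $\alpha_\infty\asymp1/(\gamma\lambda_1)$ for $\gamma K\le1$. If $\Sigma=I_d$, formula (6) and Lemma A.2 below give
$$\alpha_\infty=\frac1\gamma-\frac{d-3}2\qquad\text{for }\gamma(d+1)<2. \tag{3}$$

## 4. SGD on the training loss

### 4.1 General covariance

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds with probability tending to one as $n\to\infty$, uniformly in $d\le n/2$ and $\Sigma$. For every $\gamma\le1/\max_i|x_i|^2$,*
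$$c\ \le\ \gamma\,\alpha_n\Big(\lambda_1+\frac1n\max_{j\le d}j^2\lambda_j\Big)\ \le\ C .$$

For a spectrum $\lambda_j=j^{-a}$, the training and online exponents are therefore comparable when $n\gtrsim d^{2-a}$, and only then.

### 4.2 Isotropic inputs: the phase diagram

Let $\Sigma=I_d$, $d\to\infty$ and $\gamma d\to g\in(0,2)$. By (3), $\gamma\alpha_\infty\to1-g/2$. We need two limiting quantities.

**A critical moment.** For $\phi\in(0,1)$, put $\lambda_\pm=(1\pm\sqrt\phi)^2$ and
$$\varpi(d\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\phi}\mathbf 1_{[\lambda_-,\lambda_+]}\,d\lambda,\qquad k(t)=\int e^{-\lambda t}\varpi(d\lambda).$$
Let $W$ be a real Brownian motion, and define
$$Z_t=k(t)+\sqrt{g\phi}\int_0^tk(t-s)Z_s\,dW_s,\qquad p_*(g,\phi)=\sup\Big\{p:\sup_t\mathbb E|Z_t|^p<\infty\Big\}. \tag{4}$$

**An algebraic equation.** For $\tau\ge0$, let $A_*=A_*(g,\tau)$ be the unique positive solution of
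$$A\Big(1-\frac g2-A\Big)=\max_{0\le m<1}\left[\frac{\tau m^2(A+g/2)^2}{2\big(1+\tau m(1-m)\big)}-\frac{g^2m}{8(1-m)}\right]. \tag{5}$$

**Theorem 3.** *In each regime below, (H) holds with probability tending to one, and the limits are in probability.*

**(i) Proportional regime.** *If $d/n\to\phi\in(0,1)$, then $\alpha_n\to p_*(g,\phi)$, and*
$$1+\frac2{g\phi}\le p_*(g,\phi)\le1+\frac{2(1+\phi)}{g\phi}.$$

**(ii) Intermediate regime.** *If $d\ll n\ll d^2$, then $\alpha_n\,gd/(2n)\to1$.*

**(iii) Quadratic regime.** *If $d^2/n\to\tau\in[0,\infty)$, then $\gamma\alpha_n\to A_*(g,\tau)\le1-g/2$. Equality holds if and only if*
$$\tau\le\tau_c:=\frac{4g^2}{4-g^2}.$$

Since $d^2/\tau_c\sim n_c$, this answers our question:
$$\frac{\alpha_n}{\alpha_\infty}\to1\quad\Longleftrightarrow\quad n\ge(1-o(1))\Big(\frac1{\gamma^2}-\frac{d^2}4\Big).$$
For example, take $\gamma=1/d$. The online exponent is $(d+3)/2$. With $n=2d$ samples, the training exponent converges to a number in $[5,7]$. It catches up with the online exponent at $n\sim3d^2/4$.

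### 4.3 Localization of the extreme values

For a unit vector $u$, let $m_1(u)\ge m_2(u)$ be the two largest squared overlaps $\langle u,x_i\rangle^2/|x_i|^2$.

**Theorem 4.** *In the quadratic regime with $\tau>0$, let $u$ be drawn from any extreme direction law of the training SDE. Then, in probability,*
$$m_1(u)\to m_*:=\sqrt{\frac2\tau\Big(\frac{1-g/2}{A_*}-1\Big)},\qquad m_2(u)\to0 .$$
*In particular, $m_*>0$ if and only if $\tau>\tau_c$.*

The two terms in the maximum in (5) express the mechanism. Alignment with an input amplifies the multiplicative noise produced by that input. Maintaining the alignment against the noise in the other directions has a cost. The gain exceeds the cost precisely below $n_c$.

## 5. Conclusion and Perspectives

The tails distinguish the training and online SDEs long after the empirical covariance has converged. For isotropic Gaussian inputs, individual samples determine the exponent up to $n_c$. Two questions remain: the exact threshold for a general covariance, where Theorem 2 gives only orders of magnitude, and the width of the critical window around $n_c$.

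---

## Organization of the Appendix

Appendix A reduces the problem to a linear flow and proves Theorems 1 and 2. Appendix B proves Theorem 3(ii), (iii) and Theorem 4. Appendix C proves Theorem 3(i).

We write $\|\cdot\|_p$ for the $L^p$ norm over the dynamics, with the data fixed. Besides the Marchenko–Pastur law, we use the following standard facts [13, 14].

- For an $n\times m$ standard Gaussian matrix $\mathsf Z$, each of the bounds
$$s_{\max}(\mathsf Z)\le\sqrt n+\sqrt m+t,\qquad s_{\min}(\mathsf Z)\ge\sqrt n-\sqrt m-t,\qquad\|\mathsf Z\|_{\ell^2\to\ell^4}\le(3n)^{1/4}+\sqrt m+t$$
fails with probability at most $e^{-t^2/2}$.
- A centered $L$-Lipschitz function of a Haar matrix in $SO(n)$ is sub-Gaussian with variance proxy $CL^2/n$.

## A. The linear flow: proofs of Theorems 1 and 2

### A.1 Three lemmas

Assume (H). Let $\Phi_t$ be the matrix flow of (1) with all $b_k=0$. Its generator is
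$$\mathcal L_0f=-\langle\Sigma\eta,\nabla f\rangle+\frac\gamma2\operatorname{tr}\big(D(\eta)\nabla^2f\big).$$
With $u=\eta/|\eta|$,
$$\mathcal L_0|\eta|^p=p|\eta|^p\Big[-u^\top\Sigma u+\frac\gamma2\big(\operatorname{tr}D(u)+(p-2)V(u)\big)\Big]. \tag{6}$$
The function $N_p(t)=\max_{|v|=1}\|\Phi_tv\|_p$ is finite and submultiplicative. By (6), $N_2$ decays exponentially.

**Lemma A.1.** *There is a unique invariant law, and $\alpha>2$. For $p\ge2$,*
$$p<\alpha\iff\mathbb E|\eta_\infty|^p<\infty\iff N_p(t)\to0 .$$

*Proof.* Two solutions with the same noise differ by $\Phi_t(\eta_0-\eta_0')$, which tends to zero in probability. This gives uniqueness. If $N_p(t)<1$ for some $t$, the time-$t$ kernel is a strict contraction in the Wasserstein distance $W_p$. Its fixed point has a finite $p$-th moment, and it is invariant because the kernels commute. In particular, this applies to $p=2$.

The invariant law has mean zero, and its covariance $\mathsf S$ satisfies
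$$\Sigma\mathsf S+\mathsf S\Sigma=\gamma\sum_k\big(H_k\mathsf SH_k+b_kb_k^\top\big)\succeq\gamma\,\mathbb E_\rho[\varepsilon^2XX^\top]\succ0.$$
Hence $\mathsf S\succ0$.

Suppose $\mathbb E|\eta_\infty|^p<\infty$. Start two solutions, driven by the same noise, from independent copies of $\eta_\infty$. Their marginals are constant, so $|\eta_t-\eta_t'|^p$ is uniformly integrable and its mean tends to zero. Conditioning on $\Phi_t$ and using Jensen's inequality,
$$\mathbb E|\eta_t-\eta'_t|^p\ge\mathbb E\big(2\operatorname{tr}\Phi_t\mathsf S\Phi_t^\top\big)^{p/2}\ge cN_p(t)^p .$$
Thus $N_p(t)\to0$. Finally, $N_p(t)$ is continuous in $p$, so the set of such $p$ is open in $[2,\infty)$. ∎

**Lemma A.2.** *Let $f$ be smooth and positive on $\mathbb R^d\setminus\{0\}$, and positively homogeneous of degree $p\ge2$.*

*(a) If $\mathcal L_0f<0$ on the unit sphere, then $p<\alpha$.*

*(b) If $\mathcal L_0f\ge0$ on the unit sphere, then $p\ge\alpha$.*

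*(c) If $p=\alpha$, then $\int\mathcal L_0f\,d\nu=0$ for every extreme direction law $\nu$.*

*Proof.* The flow is invertible, and $f\asymp|\eta|^p$. By Itô's formula, $\mathbb Ef(\Phi_tv)$ decays exponentially in case (a) and is nondecreasing in case (b). Apply Lemma A.1.

For (c), let $2<r<\alpha$ and $f_r=|\eta|^{r-\alpha}f$. This function is $C^2$ and $|\mathcal Lf_r|\le C(1+|\eta|^r)$, so stationarity gives $\mathbb E\mathcal Lf_r(\eta_\infty)=0$. Moreover, $|\mathcal Lf_r-\mathcal L_0f_r|\le C(1+|\eta|^{\alpha-1})$ uniformly in $r$. Hence $\mathbb E|\eta_\infty|^r\int\mathcal L_0f_r\,d\nu_r$ is bounded. As $r\uparrow\alpha$, the first factor diverges by Lemma A.1, and $\mathcal L_0f_r\to\mathcal L_0f$ uniformly on the sphere. ∎

The next lemma uses the symmetry of the coefficients. It detects an infinite stationary moment from a single finite time.

**Lemma A.3 (Time reversal).** *If $2\le p<\alpha$, then $\|\langle u,\Phi_tu\rangle\|_p<1$ for all unit $u$ and all $t>0$.*

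*Proof.* Let $\check B_s=B_t-B_{t-s}$. The Euler approximations of $\Phi_t$ are products of symmetric matrices, and reversing the increments reverses their order. Hence $\Phi_t(\check B)=\Phi_t(B)^\top$ almost surely.

The variable $\zeta=\langle u,\Phi_tu\rangle$ is therefore invariant under reversal. We may assume $\|\zeta\|_p>0$. Put
$$\omega=\operatorname{sgn}(\zeta)|\zeta|^{p-1}/\|\zeta\|_p^{p-1}.$$
Then $\omega$ is also invariant, and $\|\omega\|_{p/(p-1)}=1$. It follows that $\mathsf M=\mathbb E[\omega\Phi_t]$ is symmetric, with $u^\top\mathsf Mu=\|\zeta\|_p$.

Let $\omega_1,\dots,\omega_j$ be the copies of $\omega$ on consecutive intervals of length $t$. Independence gives $\mathsf M^j=\mathbb E[\omega_1\cdots\omega_j\Phi_{jt}]$. By symmetry of $\mathsf M$ and Hölder's inequality,
$$\|\zeta\|_p^j\le\|\mathsf M^j\|_{\rm op}\le N_p(jt)\to0.\qquad∎$$

### A.2 Proof of Theorem 1

For $p\ge2$, the bracket in (6) is at most
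$$-u^\top\Sigma u\,\Big[1-\frac\gamma2\big(K+(p-2)\kappa\big)\Big].$$
Lemma A.2(a) gives the lower bound. If $2\le p<\alpha$, Lemma A.3 gives
$$0\ge\frac d{dt}\Big|_{t=0}\mathbb E|\langle u,\Phi_tu\rangle|^p=p\Big[-u^\top\Sigma u+\frac\gamma2(p-1)V(u)\Big]$$
for every unit $u$. Hence $\gamma(p-1)\kappa\le2$. The last assertion follows from $\kappa\le K$. ∎

### A.3 Proof of Theorem 2

Put $\Delta=\max_jj^2\lambda_j$. By Theorem 1, it suffices to show that the empirical $\kappa$ is comparable to $\lambda_1+\Delta/n$.

Take $\Sigma$ diagonal and write $x_i=\Sigma^{1/2}z_i$. Let $\mathsf Z$ have rows $z_i$. With probability tending to one, $cI\preceq\mathsf Z^\top\mathsf Z/n\preceq CI$.

*Upper bound.* Let $j_l=2^l\lceil\sqrt n\rceil$. Split the coordinates into blocks $I_0=[1,j_0]$ and $I_l=(j_{l-1},j_l]$. By a union bound, with probability tending to one, the columns in each $I_l$ have $\ell^2\to\ell^4$ norm at most $4\sqrt{j_l}$.

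For a unit $u$ and $w=\Sigma^{1/2}u$, we have $|w_{I_l}|\le\min(|w|,2\sqrt\Delta/j_l)$ when $l\ge1$. Summing two geometric series,
$$|\mathsf Zw|_{\ell^4}\le Cn^{1/4}|w|+4\sum_{l\ge1}\min\Big(\sqrt{j_l}\,|w|,\,2\sqrt{\Delta/j_l}\Big)\le C\big(n^{1/4}|w|+\Delta^{1/4}|w|^{1/2}\big).$$
Thus $V(u)\le C|w|^2(\lambda_1+\Delta/n)$, while $u^\top\hat\Sigma u\ge c|w|^2$.

*Lower bound.* The first basis vector and the law of large numbers give $\kappa\ge\lambda_1$. This suffices unless $\Delta>C_1n\lambda_1$, where $C_1$ is a large constant. In that case the index $j$ attaining $\Delta$ satisfies $j^2>C_1n$.

Let $w$ be the normalized projection of $z_1$ on the first $j$ coordinates, and let $\eta=\Sigma^{-1/2}w$. Then $|\eta|^2\le1/\lambda_j$, and $\langle z_1,w\rangle^2\ge j/2$ with probability tending to one. Therefore
$$\kappa\ge\frac{V(\eta)}{|\eta|^2\,\eta^\top\hat\Sigma\eta}\ge c\lambda_j\Big(\frac{j^2}{4n}-C\Big)\ge c'\frac\Delta n.\qquad∎$$

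## B. The regime $n\gg d$

Put $\tau_d=d^2/n$ and suppose $\tau_d\to\tau\in[0,\infty]$. All $o(1)$ terms are uniform over unit vectors and sample indices, and tend to zero in probability. Passing to subsequences, we may treat them as deterministic once they are established. We have $\hat\Sigma=I+o(1)$ in operator norm.

Let $e_i=x_i/|x_i|$ and $a_i=\langle e_i,u\rangle$. If $\tau>0$, then $n=O(d^2)$, and union bounds give
$$|x_i|^2=d(1+o(1)),\qquad\max_{i\ne j}|\langle e_i,e_j\rangle|=o(1). \tag{7}$$
Any bounded family of the $e_i$ is then asymptotically orthonormal. Consequently, for fixed $\delta\in(0,1)$, the set $J=\{i:|a_i|>\delta\}$ has bounded size, and $\sum_Ja_i^2\le1+o(1)$.

### B.1 The diffusion matrix

**Lemma B.1.** *If $\tau>0$, then for unit vectors $u,v$,*
$$v^\top D(u)v=1+\langle u,v\rangle^2+\tau_d\sum_{i\in J}a_i^2\langle e_i,v\rangle^2+(1+\tau_d)\big(O(\delta)+o(1)\big).$$
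*If $\tau=0$, then $D(u)=I+uu^\top+o(1)$ in operator norm. In both cases, $\operatorname{tr}D(u)=d(1+o(1))$.*

*Proof.* Put $z_i=\langle x_i,u\rangle$ and $z_i'=\langle x_i,v\rangle$. Then
$$v^\top D(u)v=\frac1n\sum_iz_i^2z_i'^2-\langle u,v\rangle^2+o(1).$$

Apply the singular value bound to every set of $k$ rows, with $t^2=2d+4k\log(en/k)$. With probability at least $1-e^{-d}$, simultaneously for all $u$ and $k$, the $k$-th largest of the $z_i^2$ is at most
$$15\big(d/k+\log(en/k)\big). \tag{8}$$

Suppose $\tau>0$. Outside $J$ we also have $z_i^2\le2\delta^2d$, and $\sum_k\min(2\delta^2d,15d/k)^2\le C\delta^2d^2$. Summing (8) over ranks therefore gives, for $T\ge1$,
$$\frac1n\sum_iz_i'^4\le C(1+\tau_d),\qquad\frac1n\sum_{i\notin J}(z_i^2-T)_+^2\le C\big(\delta^2\tau_d+e^{-cT}\big),$$
$$\frac1n\sum_i(z_i'^2-T)_+\le C\Big(\frac{d\log(en)}n+e^{-cT}\Big).$$
Here $d\log(en)/n=o(1+\tau_d)$, because $n+d^2\ge2d\sqrt n$.

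Let $\varphi_T(z,z')=(z^2\wedge T)(z'^2\wedge T)$. Then
$$0\le z^2z'^2-\varphi_T(z,z')\le(z^2-T)_+z'^2+T(z'^2-T)_+.$$
By Cauchy–Schwarz, and since $|J|$ is bounded,
$$\Big|\frac1n\sum_{i\notin J}z_i^2z_i'^2-\frac1n\sum_{i=1}^n\varphi_T(z_i,z_i')\Big|\le C(1+\tau_d)\big(\delta+Te^{-cT}+o(1)\big).$$

For fixed $T$, the second average has bounded summands and is $C_T$-Lipschitz in $(u,v)$. Apply Hoeffding's inequality on a net of fixed mesh, which has $e^{O(d)}$ points. Since $n\gg d$, the average converges uniformly to its mean. As $T\to\infty$, that mean tends uniformly to $1+2\langle u,v\rangle^2$. By (7), the indices in $J$ contribute the sum in the statement.

If $\tau=0$, use the same argument with $J=\emptyset$ and with $\delta^2\tau_d$ replaced by $\tau_d$. The trace estimate then follows from the operator norm estimate. If $\tau>0$, it follows from (7) and the identity $\operatorname{tr}D(u)=\frac1n\sum_iz_i^2|x_i|^2-|\hat\Sigma u|^2$. ∎

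In particular $\gamma K\to g<2$, so (H) holds.

### B.2 Two families of test functions

Assume $\tau>0$. Let $p=p_d$ satisfy $\gamma p\to A$ and $\gamma p\tau_d\to B$, with $A$ and $B$ finite. Define
$$G(m,q)=-1+\frac g2(1-qm)+\frac A2\big(2+q^2m(1-m)\big)+\frac B2m^2\big(1+q(1-m)\big)^2,$$
$$\tilde G(a,s)=-1+\frac g2(1-sa)+\frac A2\big(2+s^2(1-a^2)\big)+\frac B2a^2\big(a+s(1-a^2)\big)^2.$$
Both are convex in their second variable, and $\tilde G(a,aq)=G(a^2,q)$.

Choose a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes near zero, equals one for $|a|\ge\delta$, and satisfies $|a\chi'(a)|\le\delta$. Such a function exists because $\int_0^\delta da/a=\infty$. Set
$$M(u)=\sum_ia_i^2\chi(a_i),\qquad S(u)=\sum_{i\in J}a_i^4.$$
At each $u$, boundedly many $a_i$ lie in the support of $\chi$. Also $S\le M^2$ and $M\le1+o(1)$. We extend $M$ and the $a_i$ as homogeneous functions of degree zero.

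**Lemma B.2.** *(a) Let $q$ be a fixed bounded smooth function, $\Psi(m)=\frac12\int_0^mq$, and $f=|\eta|^pe^{p\Psi(M)}$. Then*
$$\frac{\mathcal L_0f}{pf}\le G(M,q(M))-\frac B2\big(1+q(M)(1-M)\big)^2(M^2-S)+O(\delta)+o(1).$$
*The constant in $O(\delta)$ depends on $q$ only through $\sup|q|$. If $q\equiv0$, this is an equality up to the same errors.*

*(b) Let $\psi$ be a fixed smooth function and $f=|\eta|^pe^{p\psi(a_i)}$. Then*
$$\frac{\mathcal L_0f}{pf}\ge\tilde G\big(a_i,\psi'(a_i)\big)-o(1).$$

*Proof.* Write $f=e^{pF}$ and $v=\nabla F(u)$ at a unit vector $u$. Homogeneity gives $\langle u,v\rangle=1$, and
$$\frac{\mathcal L_0f}{pf}=-\langle\hat\Sigma u,v\rangle+\frac{\gamma p}2v^\top D(u)v+\frac\gamma2\operatorname{tr}\big(D(u)\nabla^2F\big).$$

Locally, $F$ is a function of $|\eta|^2$ and of boundedly many $\langle e_i,\eta\rangle$. Hence $\nabla^2F=hI+E$, where $h$ is twice the partial derivative in $|\eta|^2$, and $E$ has bounded rank and bounded norm. Since $\gamma\|D(u)\|_{\rm op}\le C\gamma(1+\tau_d)\to0$,
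$$\frac{\mathcal L_0f}{pf}=-1+\frac g2h+\frac{\gamma p}2v^\top D(u)v+o(1). \tag{9}$$

For (a), put $w=\sum_i\chi(a_i)a_ie_i$ and abbreviate $q=q(M)$. Differentiation, (7) and the bound on $a\chi'(a)$ give
$$v=u+q(w-Mu)+O(\delta),\qquad h=1-qM+O(\delta).$$
We have $\langle w,u\rangle=M$ and $|w|^2\le M+o(1)$, and $\langle w,e_i\rangle=a_i+o(1)$ for $i\in J$. Thus, up to $O(\delta)+o(1)$,
$$|v|^2\le1+q^2M(1-M),\qquad\sum_{i\in J}a_i^2\langle e_i,v\rangle^2=S\big(1+q(1-M)\big)^2.$$
The first relation is an equality when $q\equiv0$. Insert these relations and Lemma B.1 into (9).

For (b), put $s=\psi'(a_i)$. Then $v=u+s(e_i-a_iu)$ and $h=1-sa_i$. In Lemma B.1, keep only the term of index $i$, which is $O(\delta^2\tau_d)$ if $i\notin J$. This proves the claim with an error $O(\delta)+o(1)$, and $\delta$ is arbitrary. ∎

### B.3 Proof of Theorem 3(ii) and (iii)

**The algebraic equation.** Let $\tau<\infty$, $A>0$ and $B=\tau A$. For $m<1$, the function $G(m,\cdot)$ is minimized at
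$$q^\circ(m)=\frac{g/2-Bm(1-m)}{(1-m)\big(A+Bm(1-m)\big)}.$$
Substitution gives
$$A\min_qG(m,q)=A\Big(A-1+\frac g2\Big)+\frac{\tau m^2(A+g/2)^2}{2(1+\tau m(1-m))}-\frac{g^2m}{8(1-m)}. \tag{10}$$

Let $\Gamma(A)=\max_{m<1}\min_qG(m,q)$. Since (10) tends to $-\infty$ as $m\to1$, the maximum is attained and $\Gamma$ is continuous. It is strictly increasing because $\partial_AG\ge1$. Taking $q=0$ shows that it is negative for small $A$. Taking $m=0$ shows that $\Gamma(1-g/2)\ge0$. Hence $\Gamma$ has a unique zero $A_*\le1-g/2$, which is the solution of (5).

At $A=1-g/2$ and $m\in(0,1)$, expression (10) is positive exactly when
$$\tau m(1-m)(4-g^2)>g^2 .$$
Such an $m$ exists if and only if $\tau>\tau_c$.

**The case $\tau=0$.** By Lemma B.1, the bracket in (6) is $-1+g/2+A+o(1)$ when $p=A/\gamma$. Lemma A.2 gives $\gamma\alpha_n\to1-g/2$.

**A criterion for the lower bound.** Let $\tau>0$. Suppose that for each $m\in[0,1]$ some $q$ satisfies $G(m,q)<0$. By convexity in $q$ and a partition of unity, there is a smooth function $q$ with $\max_{[0,1]}G(m,q(m))<0$. For small $\delta$ and large $d$, Lemmas B.2(a) and A.2(a) then give $\alpha_n>p$.

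**The case $0<\tau<\infty$.** Take $p=A/\gamma$. If $A<A_*$, the criterion applies: use $q^\circ(m)$ for $m<1$ and a large $q$ for $m=1$.

If $A>A_*$, there is $a_0\in[0,1)$ with $\min_s\tilde G(a_0,s)>0$. By continuity, the same holds in a neighbourhood of $a_0$. Take $\psi(a)=-\frac L2(a-a_0)^2$ and $s=\psi'(a)$. Outside that neighbourhood we have $|s|\ge cL$, and there are two cases.

- If $0\le a\le a_0$, then $\tilde G\ge-1-\frac g2|s|+\frac A2(1-a_0^2)s^2$.
- Otherwise $sa\le0$, so $\tilde G\ge-1+\frac g2|s||a|+\frac A2(1-a^2)s^2$.

For large $L$, the function $\tilde G(a,\psi'(a))$ is therefore positive on all of $[-1,1]$. Lemmas B.2(b) and A.2(b) give $\alpha_n\le p$. This proves (iii).

**The case $\tau=\infty$.** Take $p=B/(\gamma\tau_d)$ with $0<B<2$. Then $p\to\infty$ and $A=0$. We have $G(0,0)=-1+g/2<0$, and $G(m,1/m)=-1+B/2<0$ for $m>0$. The criterion gives $\alpha_n>p$.

Conversely, testing $u=e_1$ gives $\kappa\ge(1-o(1))\tau_d$. Theorem 1 then yields $\gamma\tau_d\alpha_n\le2+o(1)$. This proves (ii). ∎

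### B.4 Proof of Theorem 4

Take $p=\alpha_n$, so that $A=A_*$ and $B=\tau A_*$. Then
$$G(m,0)=\tfrac B2(m^2-m_*^2).$$
At a maximizer $m<1$ in the definition of $\Gamma(A_*)=0$, we have $G(m,0)\ge0$. Hence $m_*<1$.

**Step 1: choice of the test function.** We claim that there is $Q<\infty$ such that every $m\in[0,1]$ admits $q\in[0,Q]$ with $G(m,q)\le0$.

For $m\le m_*$, take $q=0$. On $(m_*,1)$ we have $G(m,q^\circ(m))\le0<G(m,0)$, so $q^\circ$ does not vanish there. It is continuous on $[0,1)$ and positive near $1$, hence positive on $(m_*,1)$. In a neighbourhood of $m=1$, one fixed large $q$ works. This proves the claim.

Fix a small $\delta>0$, and let
$$\bar q(m)=\min\{q\ge0:G(m,q)\le2\delta\}.$$
By the claim and convexity, $\bar q$ is continuous and at most $Q$. Also $G(m,\bar q(m))=\min(G(m,0),2\delta)$.

Approximate $\bar q$ uniformly on $[0,1]$ by a smooth $q:\mathbb R\to[0,Q]$ that vanishes wherever $\bar q$ does. With $\Psi(m)=\frac12\int_0^mq$, we can arrange that, on $[0,1]$,
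$$G(m,q(m))\le3\delta\ \text{ everywhere},\qquad G(m,q(m))\ge\delta\ \text{ wherever }\Psi(m)>0 .$$
For $q\ge0$ we have $G(m,q)\ge G(m,0)-gq/2$. Therefore
$$\Psi(m_*+s)\ge cs^3-C\delta\qquad(0<s\le1-m_*). \tag{11}$$
Here and below, $c$ and $C$ do not depend on $\delta$.

**Step 2: one input at a time.** Let $f_i=|\eta|^pe^{p\Psi(a_i^2)}$. By Lemma B.2(b), the ratio $\mathcal L_0f_i/(pf_i)$ is at least $\delta/2$ where $\Psi(a_i^2)>0$. On the rest of the sphere, $f_i=1$ and the ratio is at least $-C$. Lemma A.2(c) gives
$$\int e^{p\Psi(a_i^2)}d\nu\le C/\delta. \tag{12}$$

**Step 3: the total overlap.** Let $f=|\eta|^pe^{p\Psi(M)}$, and let $\mu$ be the probability measure proportional to $f\nu$. Since $q\ge0$, Lemmas A.2(c) and B.2(a) give
$$\int(M^2-S)\,d\mu\le C\delta.$$
From $S\le Mm_1$ we get $(M-m_1)_+^2\le M^2-S$. Hence $M\le m_1+C\sqrt\delta$ with $\mu$-probability at least $1/2$. Since $\Psi$ is nondecreasing and $Q$-Lipschitz, (12) implies
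$$\int e^{p\Psi(M)}d\nu\le2e^{Cp\sqrt\delta}\sum_i\int e^{p\Psi(a_i^2)}d\nu\le\frac{Cn}\delta e^{Cp\sqrt\delta}.$$
We have $p\asymp d$ and $n\asymp d^2$. Take $s=C'\delta^{1/6}$ with $C'$ large. Markov's inequality and (11) give $\nu(M>m_*+s)\to0$.

**Step 4: only one overlap survives.** Lemmas A.2(c) and B.2(a), now with $q\equiv0$, give
$$\int S\,d\nu=m_*^2+O(\delta)+o(1).$$
The function $S$ is bounded, and $S\le(m_*+s)^2$ outside a set of measure $o(1)$. By Markov's inequality, outside a set of measure $C\sqrt s+o(1)$,
$$m_*^2-\sqrt s\le S\le Mm_1,\qquad m_1+m_2\le M+2\delta^2,\qquad M\le m_*+s.$$
Let $d\to\infty$ and then $\delta\to0$. These inequalities force $m_1\to m_*$ and $m_2\to0$. ∎

## C. The proportional regime: proof of Theorem 3(i)

Put $\beta^2=g\phi<2$. We repeatedly use the Burkholder–Davis–Gundy inequality, valid in Hilbert spaces for $p\ge2$, in the form
$$\Big\|\int_0^t\varphi_s\,dB_s\Big\|_p\le C_p\Big(\int_0^t\|\varphi_s\|_p^2\,ds\Big)^{1/2}. \tag{13}$$

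### C.1 The limiting equation

**Lemma C.1.** *We have $p_*\ge1+2/\beta^2>2$. Let $2\le p<p_*$, and let $W$ be a Brownian motion in some filtration. Suppose that $r$ and $\xi$ are continuous, adapted, bounded in $L^p$ on $[0,T]$, and satisfy*
$$r_t=\xi_t+\beta\int_0^tk(t-s)r_s\,dW_s.$$
*Then $\sup_{t\le T}\|r_t\|_p\le C\sup_{t\le T}\|\xi_t\|_p$, where $C$ depends only on $p,g,\phi$.*

*Proof.* In $L^2(\varpi)$, let $\Lambda$ be multiplication by $\lambda$, and let $\mathbf e$ be the constant function $1$, a unit vector. Let $U^y$ solve
$$dU=-\Lambda U\,dt+\beta\,\mathbf e\langle\mathbf e,U\rangle\,dW,\qquad U_0=y.$$
Duhamel's formula shows that $Z_t=\langle\mathbf e,U_t^{\mathbf e}\rangle$.

The measure $\lambda^{-1}\varpi(d\lambda)$ is the Marchenko–Pastur probability law, so Cauchy–Schwarz gives $\langle\mathbf e,U\rangle^2\le\langle U,\Lambda U\rangle$. The drift of $|U|^p$ is therefore at most
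$$-p|U|^{p-2}\langle U,\Lambda U\rangle\big(1-\beta^2(p-1)/2\big).$$
This proves the bound on $p_*$, and also that $\|Z_t\|_2\to0$. By interpolation, $\|Z_t\|_p\to0$ for $2\le p<p_*$.

For a unit vector $y$, Duhamel's formula and (13) give
$$\|U_t^y\|_p\le e^{-\lambda_-t}+C\Big(\int_0^te^{-2\lambda_-(t-s)}\|\langle\mathbf e,U_s^y\rangle\|_p^2\,ds\Big)^{1/2}. \tag{14}$$
Taking $y=\mathbf e$ shows that $\|U_t^{\mathbf e}\|_p\to0$. By the reversal argument of Lemma A.3, $\langle\mathbf e,U_s^y\rangle$ has the same law as $\langle y,U_s^{\mathbf e}\rangle$. A second use of (14) gives $\sup_{|y|=1}\|U_t^y\|_p\to0$. Choose $t_0$ at which this supremum is at most $1/2$.

Now let $Y_t=\beta\int_0^te^{-(t-s)\Lambda}\mathbf e\,r_s\,dW_s$. Then $r=\xi+\langle\mathbf e,Y\rangle$, so $Y$ solves the equation for $U$ with the additional term $\beta\mathbf e\,\xi\,dW$. Linearity, (13) and Gronwall's lemma give
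$$\|Y_{t+t_0}\|_p\le\tfrac12\|Y_t\|_p+C\sup_{s\le T}\|\xi_s\|_p\qquad(t+t_0\le T).$$
They also give $\|Y_t\|_p\le C\sup_{s\le T}\|\xi_s\|_p$ for $t\le t_0\wedge T$. Iterating proves the lemma. ∎

### C.2 The random kernels

With probability tending to one, $cI\preceq\hat\Sigma\preceq CI$ and $|x_i|^2=d(1+o(1))$ for all $i$. Hence $\gamma K\le g+o(1)$, and (H) holds. Put
$$k_{ij}(t)=x_i^\top e^{-t\hat\Sigma}x_j,\qquad\bar k(t)=\tfrac1d\operatorname{tr}\big(\hat\Sigma e^{-t\hat\Sigma}\big).$$
The Marchenko–Pastur law gives $\bar k\to k$ in $L^2(\mathbb R_+)$.

Conditionally on the eigenvalues $\hat\lambda_l$ of $\hat\Sigma$, the matrix $(k_{ij}(t))$ has the law of
$$n\,O\operatorname{diag}\big(\hat\lambda_1e^{-t\hat\lambda_1},\dots,\hat\lambda_de^{-t\hat\lambda_d},0,\dots,0\big)O^\top,$$
where $O$ is Haar distributed in $SO(n)$. Each entry has mean $\mathbf 1_{i=j}\,d\,\bar k(t)$ and is $Cne^{-ct}$-Lipschitz in $O$. By concentration, the expected largest squared deviation is at most $Cne^{-2ct}\log n$. Integrating in $t$ and using Markov's inequality, with probability tending to one,
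$$\int_0^\infty\max_{i,j}\big|k_{ij}(t)-\mathbf 1_{i=j}\,d\,\bar k(t)\big|^2dt\le d\log^2d. \tag{15}$$

### C.3 Moments below $p_*$ are finite

Fix $2<p<p_*$ and a unit vector $v$. Let $\eta_t=\Phi_tv$ and $r_i(t)=\langle x_i,\eta_t\rangle$. For $T<\infty$, set
$$N=\sup_{t\le T}\|\eta_t\|_p,\qquad R=\max_i\sup_{t\le T}\|r_i(t)\|_p .$$
We bound each of these in terms of the other.

Put $\bar B=n^{-1/2}\sum_jB^j$. Duhamel's formula for the linear part of (2) gives
$$r_i(t)=\xi_i(t)+\beta\int_0^tk(t-s)r_i(s)\,dB^i_s,$$
where
$$\begin{aligned}\xi_i(t)={}&x_i^\top e^{-t\hat\Sigma}v+\int_0^t\big(\sqrt{\gamma/n}\,k_{ii}-\beta k\big)(t-s)\,r_i(s)\,dB_s^i\\&+\sqrt{\gamma/n}\sum_{j\ne i}\int_0^tk_{ij}(t-s)r_j(s)\,dB_s^j-\sqrt\gamma\int_0^tx_i^\top e^{-(t-s)\hat\Sigma}\hat\Sigma\eta_s\,d\bar B_s .\end{aligned}$$
Use (13), (15) and $\frac1n\sum_jr_j^2\le C|\eta|^2$. The four terms have $L^p$ norms at most $C\sqrt d$, $o(1)R$, $CN\log d$ and $CN$, respectively. Lemma C.1 therefore gives, for large $d$,
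$$R\le C\big(\sqrt d+N\log d\big). \tag{16}$$

On the other hand, (6) gives
$$\frac d{dt}\mathbb E|\eta_t|^p\le-c\,\mathbb E|\eta_t|^p+\frac{C\gamma}n\sum_i\mathbb E\big[|\eta_t|^{p-4}r_i(t)^4\big].$$
Let $\ell=\min(p,4)>2$. We have $r_i^4\le(2d)^{2-\ell/2}|\eta|^{4-\ell}|r_i|^\ell$. Hölder's inequality, Gronwall's lemma and (16) yield
$$N^p\le1+Cd^{1-\ell/2}N^{p-\ell}R^\ell\le1+CdN^{p-\ell}+Cd^{1-\ell/2}(\log d)^\ell N^p .$$
The last coefficient tends to zero. For large $d$, it follows that $N$ is bounded independently of $T$ and $v$. Interpolating with the decay of $N_2$ and applying Lemma A.1, we obtain $\alpha_n\ge p$.

### C.4 Moments above $p_*$ are infinite

Suppose that $p\ge2$ and that $\|Z_t\|_p>1$ for some fixed $t$. This holds for every $p>p_*$.

Let $e_1=x_1/|x_1|$ and $Y_s=\mathbb E[\Phi_se_1\mid B^1]$. Conditioning the Euler products on $B^1$ shows that
$$dY=-\hat\Sigma Y\,ds+\sqrt{\gamma/n}\,(x_1x_1^\top-\hat\Sigma)Y\,dB^1.$$
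The coefficient matrices are bounded uniformly in $d$, so $\sup_{s\le t}\|Y_s\|_p\le C$.

Put $\tilde k=k_{11}/|x_1|^2$ and $\tilde\beta=\sqrt{\gamma/n}\,|x_1|^2$. Duhamel's formula gives
$$\langle e_1,Y_s\rangle=\tilde k(s)+\tilde\beta\int_0^s\tilde k(s-s')\langle e_1,Y_{s'}\rangle\,dB^1_{s'}+O_{L^p}\big(\sqrt{\gamma/n}\big).$$
We have $\tilde\beta\to\beta$, and $\tilde k\to k$ in $L^2$ by (15). The functions $\tilde k$ are uniformly Lipschitz, so their convergence is also uniform. By (13) and Gronwall's lemma, $\langle e_1,Y_t\rangle\to Z_t$ in $L^p$, where $Z$ is driven by $B^1$. Jensen's inequality now gives, for large $d$,
$$\|\langle e_1,\Phi_te_1\rangle\|_p\ge\|\langle e_1,Y_t\rangle\|_p>1.$$
Lemma A.3 yields $\alpha_n\le p$. Together with C.3, this proves that $\alpha_n\to p_*$.

Finally, $\int\lambda\,d\varpi=1+\phi$, so
$$\frac d{dt}\Big|_{t=0}\mathbb E|Z_t|^p=p\Big[-(1+\phi)+\frac{\beta^2}2(p-1)\Big].$$
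The preceding argument thus applies to every $p>1+2(1+\phi)/\beta^2$. In view of C.3, every such $p$ is at least $p_*$, which is the stated upper bound. ∎
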